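# The convex hull of two-level uncapacitated lot-sizing, with and without sales, is universal

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the convex hull of the uncapacitated two-level lot-sizing problem in the original space of variables. Let $Q$ be a polytope with an extended formulation whose integer constraint matrix has $S$ binary digits. We show that $Q$ is an affine section of this convex hull for every positive demand vector over a horizon of at least a constant times $S$ periods. With unit demands over $T$ periods, every integer description therefore has coefficients of size $2^{\Omega(T)}$. When the demands are part of the input, separation can be done in strongly polynomial time if and only if linear programming can, even under Wagner-Whitin costs. With zero demands and positive sales bounds, exponential coefficients cannot be avoided by approximating. For unit sales bounds they occur in every polyhedral relaxation that conserves total flow and bounds the profit within a finite factor for all nonnegative prices and costs.

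**KEYWORDS.** Two-level lot-sizing. Lot-sizing with sales. Convex hull. Separation.

**Main Area:** Lot-sizing.

## 1. Introduction

The polyhedral study of production planning has usually proceeded in three steps: find a dynamic program, derive an extended formulation, and describe the convex hull in the original variables. The inequalities of the last step then serve as cutting planes for harder models, see Pochet and Wolsey [12].

All three steps are complete for the single-level problem of Wagner and Whitin [15]. Barany et al. [1] described its convex hull by the $(l,S)$ inequalities, and Loparic et al. [8] extended the description to sales. The coefficients are sums of demands and sales bounds. Under Wagner-Whitin costs an even smaller description suffices [11].

For two levels in series, Zangwill [16] gave a polynomial algorithm and Melo and Wolsey [10] a compact extended formulation. Zhang et al. [17] and Zhao and Zhang [18] gave formulations and families of valid inequalities in the presence of intermediate demands, and Van Vyve et al. [14] studied two-level relaxations. Melo [9] treated the problem with sales. He showed that the multicommodity formulation is exact for one level and zero demands, gave dynamic programs for two levels, and suggested that a complete description in the original space may be much harder. To our knowledge this third step has remained open, even without sales and with constant demand.

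We show that the third step contains the same problem for all polytopes with compact extended formulations. Call $Q\subseteq\mathbb R^n$ a *section* of $P$ if $Q=\{z:\varphi(z)\in P\}$ for an injective affine map $\varphi$. A linear description of $P$ then gives one of $Q$ by substitution, with no variables to eliminate. We prove that every such polytope is a section of the two-level convex hull, with a horizon linear in the size of its formulation.

Universality theorems are known for travelling salesman polytopes [3], two-commodity flows [5, 7] and three-way transportation polytopes [4]. Our Proposition 4 is a sparse variant of the construction of De Loera and Onn [4], and Section 3.3 uses the classical Lawrence polytopes [2]. What is new is that these objects occur as faces of two-level lot-sizing polyhedra.

In Section 2 we state the problem and give two ways of forming faces. Section 3 treats the problem without sales. Subsections 3.1 and 3.2 prove universality for every positive demand vector and bound the size of the coefficients. Subsection 3.3 treats Wagner-Whitin costs, for suitably chosen demands. Subsection 3.4 relates separation to general linear programming, whose strongly polynomial solvability is the subject of Smale's ninth problem [13]. In Section 4 we treat sales with zero demands, where the results extend to approximate descriptions.

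## 2. The uncapacitated two-level lot-sizing problem with sales

Level 0 supplies level 1 over $T$ periods. In period $t$, level 1 must meet a demand $d_t\ge0$ and may sell up to $u_t\ge 0$ further units. Let $x^l_t$, $s^l_t$ and $y^l_t$ be the production, stock and set-up variables at level $l\in\{0,1\}$, and let $v_t$ be the amount sold. With $M=\sum_t(d_t+u_t)$, the problem is to maximize $ev-px-fy$ subject to, for all $l$ and $t$,

$$s^0_{t-1}+x^0_t=x^1_t+s^0_t,\qquad s^1_{t-1}+x^1_t=d_t+v_t+s^1_t, \tag{1}$$
$$0\le v_t\le u_t,\qquad 0\le x^l_t\le My^l_t,\qquad y^l_t\in\{0,1\}, \tag{2}$$
$$s^l_t\ge0,\qquad s^l_0=s^l_T=0. \tag{3}$$

The stocks are affine functions of $(x,v)$, so we omit them and call a feasible $(x,v,y)$ a *plan*. Let $P(d,u)$ be the convex hull of the plans. We write $P(d)$ for the case $u=0$, and $C(u)$ for the cone generated by $P(0,u)$.

When studying $P(d)$ we assume $d>0$. Put $X^l_t=\sum_{i<t}x^l_i$ and call $\pi_t=\sum_{i<t}d_i$ the *position* of period $t$. Constraints (1) and (3) become

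$$X^0_t\ge X^1_t\ge\pi_t\quad\text{for all }t,\qquad X^0_{T+1}=X^1_{T+1}=\pi_{T+1}. \tag{4}$$

### 2.1. Construction of faces

**Observation 1.** *Let $F$ be a face of $P(d,u)$ and let $g$ be an affine function that is nonnegative on the plans in $F$. The convex hull of the plans in $F$ with $g=0$ is again a face. The same holds for faces of $C(u)$, linear functions $g$ and conic hulls.*

We call this step *tightening* the inequality $g\ge0$. The inequality need only be valid for the plans left by earlier steps. To *close* level $l$ in period $t$ is to tighten $y^l_t\ge0$. We also use the fact that a face $F$ of a polyhedron $P$ satisfies $P\cap\operatorname{aff}F=F$.

**Observation 2.** *Closing both levels in a period $t\ge2$ gives a face of $P(d)$ that is a copy of the polytope in which period $t$ is deleted and $d_t$ is added to $d_{t-1}$. The face $v=u$ of $P(d,u)$ is a copy of $P(d+u)$.*

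The next inequality forces exactly one set-up in an interval.

**Proposition 1.** *Let $U=\{t_1,\dots,t_2\}\subseteq\{2,\dots,T\}$ and $\beta=(\pi_{t_2}+\pi_{t_2+1})/2$. Every plan of $P(d)$ satisfies*

$$X^1_{t_1}+\sum_{t\in U}(\beta-\pi_t)\,y^1_t\ \ge\ \beta. \tag{5}$$

*Equality holds if and only if level 1 has exactly one set-up $\tau$ in $U$ and $X^1_{t_1}=\pi_\tau$.*

*Proof.* If there is no set-up in $U$, then $X^1_{t_1}=X^1_{t_2+1}\ge\pi_{t_2+1}>\beta$. Otherwise let $\tau$ be the first one. Then $X^1_{t_1}=X^1_\tau\ge\pi_\tau$, and each further set-up adds a positive term. □

Partition periods $2,\dots,T$ into consecutive intervals $U_1,\dots,U_R$, called *rounds*, and tighten (5) for each. In every remaining plan, level 1 sets up in period 1 and in one period $\tau_r$ of each round. With $\tau_{R+1}=T+1$,

$$x^1_1=\pi_{\tau_1},\qquad x^1_{\tau_r}=\pi_{\tau_{r+1}}-\pi_{\tau_r}\quad(1\le r\le R). \tag{6}$$

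The second step prescribes which set-up may follow which.

**Proposition 2.** *Suppose that every plan under consideration has exactly one level-$l$ set-up $\tau$ in a set $U$ and exactly one level-$l$ set-up $\tau'$ in a set $U'$, and that $x^l_\tau=\pi_{\tau'}-\pi_\tau$. Partition $U'$ into consecutive nonempty blocks $V_1,\dots,V_q$ and let $\sigma:U\to\{1,\dots,q\}$ be any map. There is a linear function that is nonnegative on these plans and vanishes exactly when $\tau'\in V_{\sigma(\tau)}$.*

*Proof.* Choose $c_h$ strictly between the positions of $V_h$ and those of $V_{h+1}$, and put $\ell_h(z)=\sum_{i<h}(z-c_i)$. The function $\ell_h$ has slope $h-1$, and it is the unique largest of $\ell_1,\dots,\ell_q$ at the positions of $V_h$. Consider

$$\sum_{h=1}^q\sum_{t\in V_h}\ell_h(\pi_t)\,y^l_t-\sum_{t\in U}\Big(\ell_{\sigma(t)}(\pi_t)\,y^l_t+(\sigma(t)-1)\,x^l_t\Big). \tag{7}$$

On a plan, its value is $\max_h\ell_h(\pi_{\tau'})-\ell_{\sigma(\tau)}(\pi_{\tau'})$. □

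When we tighten (7), we say that we *steer* each $t\in U$ to the block $V_{\sigma(t)}$.

## 3. The special case without sales

### 3.1. A face for every tripartite graph

Let $G$ be a tripartite graph with vertex classes $K,I,J$ and edge set $E$, in which every vertex lies in a triangle. Let $\operatorname{Tri}(G)\subseteq\mathbb R^E$ be the convex hull of the edge incidence vectors of its triangles, and put $T_G=1+|E|+|I|+|J|+2|K|$.

In the following face, level 1 traces a path through the graph and level 0 forces the path to end where it began.

**Theorem 3.** *For every $T\ge T_G$ and every $d>0$ there is an injective linear map $\psi$ such that $\psi(\operatorname{Tri}(G))$ is a face of $P(d)$. If $d=\mathbf 1$, the entries of $\psi$ are integers between $0$ and $T$.*

*Proof.* Close both levels after period $T_G$ and apply Observation 2. Orient the edges from $K$ to $I$, from $I$ to $J$ and from $J$ to $K$. Label the periods $2,\dots,T_G$ by seven rounds

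$$U_1=K,\quad U_2=E(K,I),\quad U_3=I,\quad U_4=E(I,J),\quad U_5=J,\quad U_6=E(J,K),\quad U_7=K.$$

Within each round of edges, place edges with the same tail consecutively.

*Level 1.* Tighten (5) for all rounds. Steer each vertex in $U_1,U_3,U_5$ to the block of its outgoing edges in the next round. Steer each edge to the singleton block formed by its head. The set-ups $\tau_1,\dots,\tau_7$ of a remaining plan now list the vertices and edges of a directed path $k\to i\to j\to k'$, and $x^1$ is given by (6).

*Level 0.* Close level 0 outside $\{1\}\cup U_1\cup U_7$. For $r\in\{1,7\}$, let $t$ be the first period of $U_r$ and tighten $X^0_t\ge X^1_t$. Level 0 then enters $U_r$ without stock. Since $x^1_{\tau_r}>0$, it has a set-up in $U_r$ no later than $\tau_r$. We can therefore tighten first $\sum_{t\in U_r}y^0_t\ge1$ and then $\sum_{t\in U_r}t\,y^0_t\le\sum_{t\in U_r}t\,y^1_t$.

Level 0 now sets up exactly in periods $1,\tau_1,\tau_7$, and

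$$x^0_1=\pi_{\tau_1},\qquad x^0_{\tau_1}=\pi_{\tau_7}-\pi_{\tau_1},\qquad x^0_{\tau_7}=\pi_{T+1}-\pi_{\tau_7}. \tag{8}$$

Proposition 2 applies at level 0 with $U=U_1$ and $U'=U_7$. Steer each vertex of $U_1$ to its own copy in $U_7$, which forces $k'=k$. Conversely, for every triangle, (6) and (8) define a plan that satisfies (4) and all the equalities imposed. The face thus contains exactly one plan for each triangle.

It remains to express this plan linearly in the incidence vector $\chi$ of the triangle.

- For an edge $\epsilon$ we have $y^1_\epsilon=\chi_\epsilon$ and $x^1_\epsilon=(\pi_{\operatorname{head}(\epsilon)}-\pi_\epsilon)\chi_\epsilon$.
- For a vertex $w$ in $U_1,U_3$ or $U_5$ we have $y^1_w=\sum_\epsilon\chi_\epsilon$ and $x^1_w=\sum_\epsilon(\pi_\epsilon-\pi_w)\chi_\epsilon$, where the sums run over the edges leaving $w$.
- Every other coordinate is determined by $k$. It is therefore a linear function of the entries of $\chi$ on $E(K,I)$.

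This defines $\psi$. It is injective because it reproduces $\chi$ in $y^1$, and the bound on its entries follows from the formulas. □

### 3.2. Arbitrary polytopes as sections

We now encode a linear system in a graph with $|K|=3$.

**Proposition 4.** *Let $B\in\mathbb Z^{n\times m}$ have rank $n$ and let $\Pi\subseteq\mathbb R^m$ be a full-dimensional box. There are a graph $G$ as above, with $|K|=3$ and $T_G=O(\sum_{i,j}|b_{ij}|)$, and an injective affine map $\varphi_0:\mathbb R^n\to\operatorname{aff}\operatorname{Tri}(G)$ such that*

$$\varphi_0(z)\in\operatorname{Tri}(G)\iff z\in B\Pi.$$

*Up to a common positive factor, each column of the linear part of $\varphi_0$ has four nonzero entries, all equal to $\pm1$.*

*Proof.* Delete zero columns and translate, so that $\Pi=\prod_j[0,w_j]$ with $w_j>0$. Append to $B$ a row equal to minus the sum of its rows, and append to $z$ the entry $-\sum_iz_i$. All rows are nonzero, and every column now sums to zero.

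*The graph.* Let $K=\{1,2,3\}$. For each entry $b_{\rho j}$, put into $I$ a set of $|b_{\rho j}|$ vertices, called *occurrences* of column $j$ in row $\rho$. They carry the sign of the entry. Join every occurrence to all of $K$.

For each row $\rho$, put into $J$ a vertex joined to $1$, to $2$ and to the occurrences in that row. Arrange the occurrences of each column in a cycle with alternating signs. For each link of this cycle, put into $J$ a *connector* joined to the two ends of the link. Join the connectors along the cycle alternately to $\{1,3\}$ and to $\{2,3\}$.

Each occurrence $o$ thus has three neighbours in $J$: its row $\rho$, a connector $c$ of type $\{1,3\}$ and a connector $c'$ of type $\{2,3\}$. It lies in six triangles, whose other vertices are

$$(\rho,1),\quad(c,1),\quad(c,3),\quad(c',3),\quad(c',2),\quad(\rho,2). \tag{9}$$

Each of the six edges at $o$ lies in exactly two of these triangles, and those two are cyclically consecutive in (9).

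*The edge values.* Give the value $w_j$ to every edge at an occurrence or a connector of column $j$. Let $N^+_\rho$ and $N^-_\rho$ be the sums of the $w_j$ over the positive and the negative occurrences in row $\rho$. Give the edge $\{\rho,1\}$ the value $N^-_\rho+z_\rho$ and the edge $\{\rho,2\}$ the value $N^+_\rho-z_\rho$.

Consider real weights on the triangles that add up to these values on all edges. The equations at an occurrence $o$ of column $j$ say that the weights in (9) alternate between some $\omega_o$ and $w_j-\omega_o$. Both equations between a connector and $K$ say that $\omega_o+\omega_{o'}=w_j$ for the two ends of its link. Hence there is a number $\lambda_j$ with $\omega_o=\lambda_j$ at positive occurrences and $\omega_o=w_j-\lambda_j$ at negative ones. Both equations between a row $\rho$ and $K$ then say that $(B\lambda)_\rho=z_\rho$.

The weightings therefore correspond to the solutions of $B\lambda=z$, and they are nonnegative exactly when $\lambda\in\Pi$. Their total weight $W$ is the sum of the values on $E(I,J)$, which does not depend on $z$. Let $\varphi_0(z)$ be the vector of edge values divided by $W$. Since the original matrix has rank $n$, a real weighting exists for every $z$, so $\varphi_0(z)\in\operatorname{aff}\operatorname{Tri}(G)$. Finally, $z_i$ affects only the two edges from row $i$ to $K$ and the two edges from the appended row to $K$. □

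**Theorem 5.** *There is an absolute constant $c$ with the following property. Let the nonempty polytope $Q\subseteq\mathbb R^n$ be the projection of $\{\lambda\in\mathbb R^m:A\lambda\le b\}$ onto the first $n$ coordinates. Suppose that $A$ is an integer matrix whose nonzero entries have $S$ binary digits in total; the vector $b$ may be real. Then $Q$ is a section of $P(d)$ for every $T\ge cS$ and every $d>0$.*

*Proof.* Delete the zero rows and columns of $A$. The first $n$ columns are nonzero because $Q$ is bounded, so $n\le S$.

Write the entries of a row $i$ as $a_{ij}=\sum_{h=0}^{q-1}\delta_{hj}2^h$ with $\delta_{hj}\in\{0,\pm1\}$, using signed binary expansions, where $q$ is the length of the longest entry in the row. Introduce variables $\xi_0,\dots,\xi_{q-1}$ and a slack $\zeta\ge0$, put $\xi_q=0$, and replace the row by

$$\xi_h-2\xi_{h+1}-\sum_j\delta_{hj}\lambda_j=0\quad(0\le h<q),\qquad \xi_0+\zeta=b_i.$$

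Do this for every row and add the equations $\lambda_j=z_j$ for $j\le n$. The matrix $B$ of the resulting system has a triangular square submatrix of full row rank, and its absolute entries sum to $O(S)$.

Choose a box $\Pi$ in which the slacks have lower bound zero and which contains a solution for each vertex of $Q$. By convexity, $z\in Q$ if and only if the right-hand side $(z,0,b)$ belongs to $B\Pi$. Put $\varphi(z)=\psi(\varphi_0(z,0,b))$, with the maps of Theorem 3 and Proposition 4. This point lies in the affine hull of the face $\psi(\operatorname{Tri}(G))$. It therefore belongs to $P(d)$ exactly when it belongs to that face, that is, when $z\in Q$. □

All plans in this face are nested, meaning that $y^0\le y^1$, and together they use only seven periods at level 0. The theorem therefore remains true if the plans are restricted in either or both of these ways. By Observation 2 it holds for $P(d,u)$ whenever $d+u>0$. It also holds with more levels in series, since additional upstream levels can be closed after period 1.

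**Corollary 6.** *Let $a\in\mathbb Z^n$ be nonzero, with $S$ binary digits in its nonzero entries.*

*(a) For $T\ge c(S+2n)$ and $d>0$, every finite linear description of $P(d)$ contains an inequality that the substitution $\varphi$ of Theorem 5, applied to $Q=\{z\in[-1,1]^n:az\le0\}$, turns into a positive multiple of $az\le0$.*

*(b) Every finite description of $P(\mathbf 1)$ with integer coefficients contains a coefficient of absolute value $2^{\Omega(T)}$.*

*Proof.* The polytope $Q$ is full-dimensional and $az\le0$ defines one of its facets. Substituting $\varphi$ into a description of $P(d)$ gives a description of $Q$, which must contain that facet. This proves (a).

For (b), let $T$ be large and take $a=(1,2^q)$ with $q=\lfloor T/c\rfloor-6$. Up to a common positive factor, the two columns of the linear part of $\varphi$ are integer vectors $g_1,g_2$. They have at most $5T$ entries, each of absolute value at most $4T$. The coefficient vector $\gamma$ of the inequality in (a) satisfies $\gamma g_1\ge1$ and $\gamma g_2=2^q\,\gamma g_1$. Hence $\|\gamma\|_\infty\ge2^q/(20T^2)$. □

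The exponent in (b) is optimal up to a logarithmic factor. The vertices of $P(\mathbf 1)$ are integer vectors with entries at most $T$, so by Cramer's rule coefficients of size $2^{O(T\log T)}$ suffice. For one level and unit demands, the coefficients of the $(l,S)$ inequalities are at most $T$.

### 3.3. Wagner-Whitin costs

The steering in Theorem 3 may use speculative production costs. We now show that excluding such costs does not remove the difficulty.

Use the coordinates $(X,y)$, and note that $X^l_t-\pi_t$ is the echelon stock of level $l$ entering period $t$. Let $P^+(d)$ be the sum of $P(d)$ and the nonnegative orthant in these coordinates. Minimizing over $P^+(d)$ is the two-level problem with nonnegative set-up and echelon holding costs and no production costs.

For points $a_1,\dots,a_m\in\mathbb R^n$, define the Lawrence polytope

$$\Lambda=\operatorname{conv}\{(\mathbf e_k,\ \varepsilon,\ \varepsilon a_k):1\le k\le m,\ \varepsilon\in\{0,1\}\},$$

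where $\mathbf e_k$ is the $k$-th unit vector of $\mathbb R^m$.

**Theorem 7.** *For any $a_1,\dots,a_m\in\mathbb R^n$ there are positive demands over $T=1+(2n+1)m$ periods and an injective affine map $\psi$ such that $F=\psi(\Lambda)$ is a face of $P(d)$ and $P^+(d)\cap\operatorname{aff}F=F$. If the points are integral, so are the demands.*

*Proof.* Let $a_{ik}$ be the $i$-th coordinate of $a_k$. Take an integer $\alpha\ge1$ with $|a_{ik}|\le\alpha$ for all $i,k$, and put $H=5n\alpha$, $L=(m+1)H$ and $R=2n+1$. After period 1 there are $R$ rounds, and round $r$ consists of periods $(r,1),\dots,(r,m)$. Their positions are

$$\pi_{1k}=L+kH,\qquad \pi_{r+1,k}=\pi_{rk}+L+a_{\lceil r/2\rceil,k}\quad(1\le r\le2n),$$

and $\pi_{T+1}=(R+1)L$. Since $|\pi_{rk}-rL-kH|\le2n\alpha<H/2$, the positions increase strictly and define positive demands. Write $X_r=X^0_{(r,1)}$ and $\eta_r=y^0_{(r,1)}$.

*The face.* We first take four steps.

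1. Close level 0 except in period 1 and the periods $(r,1)$.
2. Tighten (5) for every round.
3. For $r<R$, steer each $(r,k)$ to the singleton $\{(r+1,k)\}$. Level 1 now uses the same index $k$ in all rounds, and $X_r\ge X^1_{(r,1)}=\pi_{rk}$.
4. Tighten $X_R\ge X^1_{(R,1)}$. This forces $\eta_R=1$.

If $\eta_r=0$, then $X_r=X_{r+1}$. As each step $\pi_{r+1,k}-\pi_{rk}$ with $r\le 2n$ is at least $L-\alpha$, we obtain for $r\le2n$

$$X_r-\pi_{rk}\ \ge\ (L+a_{\lceil r/2\rceil,k})(1-\eta_r)+(L-\alpha)(1-\eta_r)(1-\eta_{r+1}). \tag{10}$$

On the remaining plans, any function of $k$ is linear in $y^1$. The function

$$g=\sum_{r=1}^{2n}\big(X_r-\pi_{rk}-L(1-\eta_r)\big)-\sum_{i=1}^na_{ik}-\frac L2\sum_{r=1}^{2n-1}(1-\eta_r-\eta_{r+1})$$

is therefore affine. Let $N_0$ and $N_1$ count the indices $r<2n$ with $\eta_r=\eta_{r+1}=0$ and with $\eta_r=\eta_{r+1}=1$, respectively. Summing (10) gives

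$$g\ \ge\ \sum_{i=1}^na_{ik}(1-\eta_{2i-1}-\eta_{2i})+(L-\alpha)N_0-\frac L2(N_0-N_1)\ \ge\ \Big(\frac L2-2\alpha\Big)(N_0+N_1).$$

Since $L\ge10\alpha$, we have $g\ge0$. Equality holds exactly when $\eta_1,\dots,\eta_{2n}$ alternate and (10) is tight for all $r$. Tighten $g\ge0$ and call the resulting face $F$.

The plans in $F$ are indexed by $k$ and $\varepsilon\in\{0,1\}$. They have $X_R=\pi_{Rk}$ and, for $1\le i\le n$,

$$\begin{aligned}\eta_{2i-1}&=1-\varepsilon,& X_{2i-1}&=\pi_{2i-1,k}+\varepsilon(L+a_{ik}),\\ \eta_{2i}&=\varepsilon,& X_{2i}&=\pi_{2i,k}+(1-\varepsilon)(L+a_{ik}).\end{aligned} \tag{11}$$

All $2m$ of these plans are feasible. Every coordinate is affine in $(\mathbf e_k,\varepsilon,\varepsilon a_k)$. Conversely, this vector is recovered affinely from $y^1$, $\eta_2$ and the $X_{2i-1}$. This defines $\psi$.

*The polyhedron $P^+(d)$.* Let $\bar\omega\in\operatorname{aff}F$ and $\omega\in P(d)$ satisfy $\omega\le\bar\omega$. All the functions that we tightened vanish at $\bar\omega$. We go through them in order. Suppose that the current function is nonnegative at $\omega$, and that its coefficients are nonnegative on the coordinates not yet known to agree. Then it vanishes at $\omega$, and the two points agree wherever its coefficient is positive.

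This applies to steps 1 and 2, and gives agreement in all $y^1_{(r,k)}$ and $X^1_{(r,1)}$. In step 3, the terms of (7) that involve production are

$$-\sum_{k=1}^m(k-1)x^1_{(r,k)}=\sum_{k=2}^mX^1_{(r,k)}-(m-1)X^1_{(r+1,1)},$$

so the argument applies again. It also applies to step 4. Finally it applies to $g$, whose coefficients on $X_r$ and $\eta_r$ are positive for $r\le 2n$. Thus $\omega\in F$, and $\omega$ agrees with $\bar\omega$ on coordinates that determine a point of $\operatorname{aff}F$. Hence $\bar\omega=\omega\in F$. □

Put $Q=\operatorname{conv}\{a_1,\dots,a_m\}$ and $\varphi(z)=\psi\big(\tfrac1m(\mathbf 1,1,z)\big)$. The point $\frac1m(\mathbf 1,1,z)$ lies in $\Lambda$ exactly when there are weights $0\le\mu_k\le1/m$ with $\sum_k\mu_k=1/m$ and $\sum_k\mu_ka_k=z/m$. This is equivalent to $z\in Q$. If $Q$ is full-dimensional, the point lies in $\operatorname{aff}\Lambda$ for every $z$, and therefore

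$$z\in Q\iff\varphi(z)\in P(d)\iff\varphi(z)\in P^+(d). \tag{12}$$

By (11), $z_i$ affects only $X_{2i-1}$ and $X_{2i}$, with opposite signs. Every facet normal of $Q$ thus appears, up to scale, as a vector of differences of stock coefficients in any description of $P(d)$ or $P^+(d)$. The entries of such a normal are determinants of order $n-1$ in signed sums of demands.

**Corollary 8.** *The face lattice of every polytope is an interval in the face lattice of some $P(d)$. For a rational polytope one can take unit demands. There are positive real demands for which $P(d)$ is not combinatorially equivalent to any rational polytope.*

*Proof.* The points with $\varepsilon=0$ span a face of $\Lambda$. Projecting along this face maps the tangent cone of $\Lambda$ there onto the cone generated by the vectors $(1,a_k)$. The faces of $\Lambda$ containing it therefore form the face lattice of $Q$.

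If $Q$ is rational, scale it so that its vertices are integral. Then $d$ is integral, and Observation 2 makes $P(d)$ a face of the unit-demand polytope over $\sum_td_t$ periods.

For the last statement, let $Q$ be Perles' polytope, which has no rational realization [19]. Faces and face figures of rational polytopes have rational realizations, so $P(d)$ has none. □

### 3.4. The separation problem

**Theorem 9.** *(a) Let the demands be part of the input. Membership in $P(d)$ can be decided in strongly polynomial time if and only if linear programming can be solved in strongly polynomial time. The same holds for separation, and for $P^+(d)$ in place of $P(d)$.*

*(b) Membership of a rational point in $P(\mathbf 1)$ is P-complete under logarithmic-space reductions.*

*Proof.* (a) The polytope $P(d)$ has an extended formulation of polynomial size whose coefficients are $0$, $\pm1$ and sums of demands [10]. Membership in $P(d)$ or $P^+(d)$ is thus a linear program. A separating inequality is obtained from its Farkas dual.

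Conversely, linear programming reduces in strongly polynomial time to deciding whether $A\lambda=b$, $\lambda\ge0$ is feasible, where $A\in\mathbb Z^{n\times m}$ has rank $n$ and $b$ is integral. By Cramer's rule, a basic feasible solution has coordinate sum at most

$$\Delta=m\prod_{i=1}^n\Big(1+|b_i|+\sum_j|a_{ij}|\Big).$$

The system is therefore feasible exactly when $b$ lies in the convex hull of $0$ and the columns of $\Delta A$. This polytope is full-dimensional, so (12) turns the question into one membership test over $O(nm)$ periods. The demands and the test point are computed with a number of arithmetic operations polynomial in $n$ and $m$, on numbers of polynomial length.

(b) Membership is in P by the same extended formulation. For hardness we use the usual encoding of circuit evaluation by linear inequalities, compare [6]. Give each input and each gate of a NAND circuit a variable in $[0,1]$. For a gate $\lambda$ with distinct arguments $\lambda',\lambda''$, impose $\lambda\ge1-\lambda'$, $\lambda\ge1-\lambda''$ and $\lambda\le2-\lambda'-\lambda''$. Encode a negation by $\lambda=1-\lambda'$. Fix the inputs and require the output to be 1.

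Written as $A\lambda\le b$, this system has bounded entries and is feasible exactly when the circuit accepts. Add slacks in $[0,3]$ and apply Proposition 4 to $B=(A\ \ I)$, followed by Theorem 3. Both constructions need only counting, and can be carried out in logarithmic space. □

## 4. The two-level problem with sales and zero demand

With zero demands the zero plan is feasible. The inequalities through the origin decide whether any profit can be made, and they describe the cone $C(u)$. For one level, the multicommodity formulation gives the whole convex hull [9]. For two levels, this cone is already universal.

**Theorem 10.** *For every $T\ge T_G$ and $u>0$ there is an injective linear map $\psi$ such that $\psi(\operatorname{Tri}(G))$ generates a face of $C(u)$. If $u=\mathbf 1$, its entries are integers between $0$ and $T$. Consequently, Theorem 5 and Corollary 6 hold with $C(u)$ in place of $P(d)$.*

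*Proof.* Use the rounds of Theorem 3, with positions $\pi_t=\sum_{i<t}u_i$. Every function that we tighten must now be linear. Close level 0 outside $U_1$ and level 1 outside $U_1\cup\dots\cup U_6$. Tighten $v_t\ge0$ for $t>T_G$. Put $Y=\sum_{t\in U_1}y^0_t$.

*The first round.* For $t\in U_1\cup\dots\cup U_6$, tighten the valid inequality

$$v_t\le u_t\sum_{i\le t}y^0_i.$$

Since $v_t\le u_t$, every remaining plan has $Y\in\{0,1\}$. If $Y=0$, it produces and sells nothing. If $Y=1$, let $\tau_1$ be its level-0 set-up. The plan sells nothing before $\tau_1$, and it sells $u_t$ in every period from $\tau_1$ to the end of $U_6$. In particular $y^1_{\tau_1}=1$. We can therefore tighten $y^0_t\le y^1_t$ for all $t\in U_1$.

*The middle rounds.* Put $\tilde X_t=X^1_t+\sum_{i\in U_1}\pi_iy^0_i$. If $Y=1$, then $\tilde X_t\ge\pi_t$ from the first period of $U_2$ to the first period of $U_7$. For each of $U_2,\dots,U_6$, the proof of Proposition 1 gives

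$$\tilde X_{t_1}+\sum_{t\in U_r}(\beta-\pi_t)y^1_t\ \ge\ \beta Y,$$

with the same equality case when $Y=1$. When $Y=0$ the inequality also holds, with equality only if level 1 has no set-up in that round.

Tighten these five inequalities. The only plan left with $Y=0$ is the zero plan. Every other plan has one level-1 set-up $\tau_r$ in each of $U_1,\dots,U_6$, and $x^1_{\tau_r}=\pi_{\tau_{r+1}}-\pi_{\tau_r}$ for $r\le5$. The function (7) is linear, so we can steer as in Theorem 3 up to round 6. The set-ups then trace a path $k\to i\to j\to k'$, where $k'$ is the head of the edge $\tau_6$.

*The last round.* Write $K=\{1,\dots,q\}$, let $w_1<\dots<w_q$ be the periods of $U_7$, and put $Z=\sum_\kappa v_{w_\kappa}$. As there are no final stocks,

$$x^0_{\tau_1}=\pi_{w_1}-\pi_{\tau_1}+Z,\qquad x^1_{\tau_6}=\pi_{w_1}-\pi_{\tau_6}+Z. \tag{13}$$

For every $h\in K$, the bounds on the sales give

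$$\Big(h+\frac12\Big)Z-\sum_{\kappa=1}^q\kappa\,v_{w_\kappa}\ \le\ \sum_{\kappa\le h}\Big(h+\frac12-\kappa\Big)u_{w_\kappa}. \tag{14}$$

Equality holds exactly when the plan sells the full amounts in $w_1,\dots,w_h$ and nothing afterwards.

By (13), the product of $Z$ with any function of $\tau_1$ is linear in $(x^0,y^0)$. Likewise, its product with any function of $\tau_6$ is linear in $(x^1,y^1)$. Hence (14) is a linear inequality on the remaining plans both for $h=k$ and for $h=k'$. Tightening both forces $k=k'$.

The nonzero plans left correspond exactly to the triangles. Their coordinates are linear in the incidence vector, as in Theorem 3, with the stated bound on the entries. Finally, $Y=1$ on $\psi(\operatorname{aff}\operatorname{Tri}(G))$. This affine space therefore meets $C(u)$ exactly in $\psi(\operatorname{Tri}(G))$, which is all that the proofs of Theorem 5 and Corollary 6 require. □

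**Corollary 11.** *Let $u>0$, and let $P'\supseteq P(0,u)$ be a polyhedron on which $\sum_tx^0_t=\sum_tx^1_t=\sum_tv_t$. Suppose that, for some finite $\rho$ and all $e,p,f\ge0$, the maximum of $ev-px-fy$ over $P'$ is at most $\rho$ times the optimal profit. Then in any finite description of $P'$, the constraints that are tight at the origin describe $C(u)$. In particular, if $u=\mathbf 1$, every integer description of $P'$ has a coefficient of absolute value $2^{\Omega(T)}$, whatever the value of $\rho$.*

*Proof.* Let $ev-px-fy\le0$ be valid for $C(u)$. A plan with one set-up and no production shows that $f\ge0$. Adding a large multiple of

$$2\sum_tv_t-\sum_tx^0_t-\sum_tx^1_t,$$

which vanishes on $P'$, makes $e$ and $p$ nonnegative. The optimal profit for this objective is zero, so the inequality is valid for $P'$.

Thus $P(0,u)\subseteq P'\subseteq C(u)$, and $P'$ generates the cone $C(u)$. This cone is described by the constraints of $P'$ that are tight at the origin. The last statement follows from Theorem 10. □

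## 5. Final Remarks

Adding a second level to uncapacitated lot-sizing keeps optimization easy but makes the convex hull universal. A complete list of its inequalities, even for unit demands alone, would yield by substitution the inequalities of every polytope with a compact integer formulation. A strongly polynomial separation algorithm for arbitrary demands would give a strongly polynomial algorithm for linear programming. In the problem with sales and zero demand, the same inequalities are needed for any finite guarantee on the profit.

These results do not exclude implicit descriptions, since projecting the dynamic programming formulation gives one. They also give no lower bound on the quality of simple inequalities for cost minimization with fixed demands. For Wagner-Whitin costs we chose the demands, whereas Theorem 5 holds for all positive demands.

Two quantitative questions remain. One is whether the largest coefficient needed for unit demands is $2^{\Theta(T)}$ or larger. The other is how few production periods at level 0 are enough for universality; we have shown that seven suffice.
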